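# Limits of saturated distributed filtering for unstable dynamics under compromised observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many compromised agents a saturated consensus filter can tolerate when an $n$-dimensional plant grows by a factor $a>1$ per step. Each agent has one scalar observation, and the designer chooses the time-invariant observation vectors, gain vectors and saturation levels. Let $\ell=1+\ln a$. For every plant of spectral radius at most $a$ and every sufficiently large connected network, we construct a filter that, with enough consensus steps, tolerates a compromised fraction of order $1/(a\min\{\sqrt n,\ell\})$. We then prove that this order is optimal for the plant $aI_n$ when consensus is exact and the attack budget is at least $2n$ agents. The bounds agree up to absolute constants, except that a factor $O(\ln(e\ell))$ remains when $(\ell/\ln(e\ell))^2<n<\ell^6$. In the same setting, if $a\ge100^n$ and no agent moves its estimate away from its own observation, the optimal order drops from $1/(a\sqrt n)$ to $1/(an)$.

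## I. Introduction

Cyber-physical systems depend on networked sensors, and an attacker who controls some of them can mislead a state estimator. Sparse observability describes when a central estimator can still recover the state [3]. Distributed estimators can come close to this limit if the agents track compressed measurements and decode them [4].

A much cheaper defense is to saturate each innovation and then average the estimates. Chen, Kar and Moura developed this idea for a static parameter [5], [6]. He, Ren, Sandberg and Johansson extended it to unstable plants with their secure distributed consensus filter (SDCF) [1], and later to moving attacks [2]. The scheme has since been used for target tracking [7]. For unstable plants, the guarantees in [1], [2] require a compromised fraction below $1/(n+1)$ and $\|A\|_2<n/(n-1)$; see Remark 1. For the related static problem of $\ell_1$ regression, Gaussian observation vectors tolerate a constant fraction of corruptions [8], [9], and the underlying inequality has been studied for general subspaces [10]. These works do not determine what instability costs when the sensors and gains are chosen as well as possible.

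This paper makes three contributions, with $\ell=1+\ln a$.

1) We keep the recursion of [1] and redesign its observation vectors, gains and saturation levels. With enough agents and consensus steps, any growth rate $a$ can be tracked with a compromised fraction of order $1/(a\min\{\sqrt n,\ell\})$.

2) We prove a converse over all such designs, for $A=aI_n$, exact consensus and an attack budget of at least $2n$. It matches the construction up to constants in low and in high dimension, and up to $O(\ln(e\ell))$ in between. The attacker needs to act at only one time instant.

3) In the same setting and for $a\ge100^n$, we show that gains of the usual sign lose a factor of order $\sqrt n$.

Section II formulates the problem and Section III defines the filters. Section IV states and proves the results. Section V concludes.

## II. Problem Formulation

### A. Notations

The Euclidean norm is $|\cdot|$, and $\operatorname{sat}(r)=\max\{-1,\min\{r,1\}\}$. We write $X\lesssim Y$ if $X$ is at most an absolute constant times $Y$, and $X\asymp Y$ if also $Y\lesssim X$. A symmetric convex body $Z$ is the unit ball of a norm $\|\cdot\|_Z$ and has support function $h_Z(u)=\max_{z\in Z}\langle z,u\rangle$. The symbols $g$ and $G$ denote standard Gaussian variables in $\mathbb R$ and $\mathbb R^n$.

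### B. Graph preliminaries

The $N$ agents communicate over a connected undirected graph with Laplacian $\mathcal L$. A consensus step multiplies the list of estimates by $I-\alpha\mathcal L$, where $\alpha=2/(\lambda_2(\mathcal L)+\lambda_{\max}(\mathcal L))$. It preserves their mean and contracts the deviation from the mean by a factor $\gamma<1$. We call consensus *exact* if $\gamma=0$, as on the complete graph.

### C. System model

The plant and the observations are
$$x(t+1)=Ax(t)+w(t),\qquad y_i(t)=C_ix(t)+v_i(t)+d_i(t).\tag{1}$$
Here $x(t)\in\mathbb R^n$, each $C_i$ is a unit row vector, and $d_i(t)$ is the attack signal. Agent $i$ keeps an estimate $\hat x_i(t)$ with error $e_i(t)=\hat x_i(t)-x(t)$.

**Assumption 1.** There are known bounds $b_w,b_v\ge0$ and $\eta_0>0$ with $|w(t)|\le b_w$, $|v_i(t)|\le b_v$ and $|e_i(0)|\le\eta_0$.

### D. Attack model

**Assumption 2.** The signals $d_i$ vanish outside a fixed unknown set of at most $s\le N$ agents, and are arbitrary on that set.

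**Definition 1.** A filter is *$s$-secure* if $\sup_{t,i}|e_i(t)|<\infty$ for all initial errors, noises and attacks satisfying Assumptions 1 and 2.

### E. Problems of interest

1) Given $n$ and the growth rate, how large can $s/N$ be made by designing the sensors and gains?

2) Above which fraction does every design fail?

## III. Saturated Consensus Filters

A *saturated consensus filter* is specified by the vectors $C_i$, gains $K_i\in\mathbb R^n$, levels $\beta_i>0$ and an integer $L\ge1$. At time $t$, agent $i$ computes
$$\tilde x_i(t)=A\hat x_i(t-1)+K_i\operatorname{sat}\!\Big(\frac{y_i(t)-C_iA\hat x_i(t-1)}{\beta_i}\Big).\tag{2}$$
The agents then apply $L$ consensus steps to the $\tilde x_i(t)$ and call the results $\hat x_i(t)$.

Put $\xi_i=C_i^T/\beta_i$ and $p_i=Ae_i(t-1)-w(t-1)$. The error before consensus is
$$p_i-K_i\sigma_i,\qquad \sigma_i=\operatorname{sat}\big(\langle\xi_i,p_i\rangle-(v_i+d_i)/\beta_i\big).\tag{3}$$
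The attacker can give a compromised $\sigma_i$ any value in $[-1,1]$. A design is thus a list of pairs $(K_i,\xi_i)$ with $\xi_i\ne0$, and this class is invariant under changes of state coordinates. Without noise or attack, the mean correction at a common prediction error $p$ is
$$F(p)=\frac1N\sum_iK_i\operatorname{sat}\langle\xi_i,p\rangle .$$

**Remark 1.** The SDCF is the case $K_i=\beta C_i^T$, $\beta_i=\beta$. Let $\lambda_0$ be the least eigenvalue of $\sum_iC_i^TC_i$ after the worst removal of $s$ terms. For $\|A\|_2\ge1$, the stability conditions of [1], [2] imply $\lambda_0>s$ and $\|A\|_2(1-\lambda_0/N)<1$. Taking traces gives $\lambda_0\le(N-s)/n$, and hence the restrictions quoted in Section I.

## IV. Performance Analysis

Throughout this section, $a>1$ and $\ell=1+\ln a$.

### A. Achievable fractions

**Theorem 1.** There are absolute constants $c_0,M_0>0$ with the following property. Let $A$ have spectral radius at most $a$, and let $N\ge M_0a^2n^3$. For every connected graph and all bounds in Assumption 1, one can choose $C_i,K_i,\beta_i$ and $L$ so that the filter is $s$-secure, provided that

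(a) $\displaystyle \frac sN\le\frac{c_0}{a\sqrt n}$, or

(b) $\displaystyle \frac sN\le\frac{c_0}{a\min\{n,\ell\}}$.

In case (b), one can take $C_iK_i>0$ for all $i$. In both cases, the errors stay bounded even if the compromised set changes at every step.

### B. Limits for all designs

**Theorem 2.** Let $A=aI_n$ and $s\ge2n$. Every $s$-secure saturated consensus filter satisfies the following bounds.

(a) For every connected graph and every $L$,
$$\frac sN\lesssim\frac1{a\sqrt{\min\{n,\ell\}}}.$$

(b) If consensus is exact, then
$$\frac sN\lesssim\frac1{a\min\{\sqrt n,\ \ell/\ln(n+1)\}},\qquad\text{and}\qquad \frac sN\lesssim\frac1{a\ell}\quad\text{if }n\ge\ell^6 .$$

(c) If consensus is exact, $a\ge100^n$ and $C_iK_i\ge0$ for all $i$, then $s/N\lesssim1/(an)$.

Comparing the two theorems gives the optimal order.

**Corollary 1.** Let $\epsilon^*(n,a)$ be the supremum of $s/N$ over all $s$-secure saturated consensus filters for $aI_n$ with exact consensus and $s\ge2n$. If $n\le(\ell/\ln(e\ell))^2$ or $n\ge\ell^6$, then
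$$\epsilon^*(n,a)\asymp\frac1{a\min\{\sqrt n,\ell\}}.$$
For the remaining $n$, the lower bound still holds, and the upper bound holds with an extra factor $\ln(e\ell)$.

**Remark 2.** Any guarantee that covers all connected graphs, as those of [1], [2] do, covers the complete graph and is subject to part (b). For $n\le\ell$, part (a) shows that no graph and no choice of $L$ improves the order in Theorem 1(a).

**Remark 3.** The condition $C_iK_i\ge0$ says that agent $i$ does not move its predicted output away from its observation. It holds for the SDCF and for all Kalman-type gains, that is, positive multiples of $PC_i^T$ with $P\succeq0$. In the setting of part (c), the optimal order under this condition is $1/(an)$. For large $n$, a filter of optimal order must therefore contain agents with gains of the opposite sign.

### C. Proof of Theorem 1

We first reduce security to a one-step estimate.

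**Lemma 1.** Let $\|\cdot\|$ be a norm in which $\|A\|\le2a$. Suppose that
$$\Big\|p-\frac1N\sum_iK_i\sigma_i\Big\|\le\frac1{4a}\tag{4}$$
whenever $\|p\|\le1$, $\sigma\in[-1,1]^N$, and $\sigma_i=\operatorname{sat}\langle\xi_i,p\rangle$ for all but at most $s$ indices. Then, for large $R$ and $L$, the design $(RK_i,\xi_i/R)$ has bounded errors under any attack on at most $s$ agents per step.

*Proof.* Dividing the errors by $R$ gives the design $(K_i,\xi_i)$ with noises and initial errors of size $O(1/R)$. Constants in this proof may depend on everything except $\eta,R,L,t$.

Suppose that $\|e_i(t-1)\|\le3/(8a)$ and $\|e_i(t-1)-e_j(t-1)\|\le\eta$ for all $i,j$. Then $\|p_1\|\le1$ for large $R$. Since $\operatorname{sat}$ is Lipschitz, (4) with $p=p_1$ shows that the mean of the errors (3) has norm at most $1/(4a)+O(\eta+1/R)$. Each error in (3) is $O(1)$, so each $e_i(t)$ lies within $O(\gamma^L)$ of this mean. Choosing $\eta$ small and then $R,L$ large starts and closes the induction. ∎

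The next lemma writes the identity map on a cube exactly as an average of saturations. Treating each coordinate separately would need gains of size $n$. Cancellation reduces this to $O(\sqrt n)$. The passage from Fourier integrals to sigmoidal functions is in the spirit of Barron [11].

**Lemma 2.** There is a random pair $(K,\xi)$ with $\|K\|_\infty\lesssim\sqrt n$ and $\xi\ne0$ such that
$$\mathbb E\big[K\operatorname{sat}\langle\xi,p\rangle\big]=p\qquad\text{for all }p\in[-1,1]^n .$$

*Proof.* For $f:[-2,2]^n\to\mathbb C^d$, let $\|f\|_W$ be the infimum of the total variations of vector measures $\mu$ such that $f(p)=\int e^{\mathrm i\langle\xi,p\rangle}d\mu(\xi)$ on $[-2,2]^n$. Here $\mathbb C^d$ carries the maximum norm.

This quantity is subadditive. By convolution, $\|f_1f_2\|_W\le\|f_1\|_W\|f_2\|_W$ when $f_1$ is scalar. Also $\|\varphi(p_j)\|_W\lesssim\|\varphi\|_{C^2[-2,2]}$, as one sees by extending $\varphi$ to a compactly supported $C^2$ function and inverting its Fourier transform.

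Let $\tau=1/(2\sqrt n)$, and let $\varepsilon$ be uniform on $\{-1,1\}^n$. Then
$$\mathbb E\big[-\mathrm i\,\varepsilon\, e^{\mathrm i\tau\langle\varepsilon,p\rangle}\big]=(\tan\tau p_j)_{j\le n}\prod_k\cos\tau p_k ,$$
so the right side has $W$-norm at most $1$. The functions $\sec(\tau r)-1$ and $r-\tau^{-1}\tan\tau r$ have $C^2[-2,2]$ norm $O(1/n)$. Hence
$$\Big\|\prod_k\sec\tau p_k\Big\|_W\le(1+O(1/n))^n\lesssim1,$$
and the vector $(\tau^{-1}\tan\tau p_j)_j$ has $W$-norm $O(\sqrt n)$. Correcting its $n$ coordinates one at a time to obtain $p$ costs $O(1)$ in total. Thus $\|p\|_W\lesssim\sqrt n$. Taking real and odd parts gives a real random pair with
$$p=\mathbb E[K'\sin\langle\xi',p\rangle]\ \text{ on }[-2,2]^n,\qquad\|K'\|_\infty\lesssim\sqrt n .$$

Fix a smooth probability density $\omega$ supported in $[1,2]$, and set $\chi(r)=\int\lambda^{-1}\sin(\lambda r)\,\omega(\lambda)\,d\lambda$. Applying the last identity at $\lambda p$ and averaging gives $p=\mathbb E[K'\chi(\langle\xi',p\rangle)]$ on $[-1,1]^n$. The function $\chi$ is a fixed odd Schwartz function, and
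$$\chi(r)=-\int_0^\infty b\,\chi''(b)\operatorname{sat}(r/b)\,db ,$$
because both sides vanish at $0$ and have the same derivative.

Let $J=\int_0^\infty b|\chi''(b)|\,db$, and draw $b$ independently with density $b|\chi''(b)|/J$. Take $\xi=\xi'/b$ and $K=-J\operatorname{sign}(\chi''(b))K'$. Where $\xi=0$, use $K=0$ and any nonzero $\xi$ instead. ∎

We now prove Theorem 1. A rescaled real Jordan basis gives $\|A\|_\infty\le2a$ and $\|A\|_2\le2a$, so it suffices to obtain (4) in either norm.

Intersections of two half-spaces in $\mathbb R^{2n}$ have VC dimension $O(n)$. By the VC law of large numbers [12, Sec. 8.3], any distribution of $(K,\xi)$ has a sample of size $N$ whose frequencies on all such sets are accurate to $\Delta\lesssim\sqrt{n/N}$. We assign the sample points to the agents. A bounded variable is a constant plus an integral of indicators of its level sets. Therefore, if $|\langle K,u\rangle|\le B$, the sample means of $\langle K,u\rangle\operatorname{sat}\langle\xi,p\rangle$ and of $(|\langle K,u\rangle|-y)_+$ are within $O(B\Delta)$ of their expectations, for all $p$ and all $y\ge0$.

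For (a), use the pair from Lemma 2 and let $u$ run over the coordinate vectors. In the maximum norm, the left side of (4) is $O(\sqrt n(\Delta+s/N))$. This is at most $1/(4a)$ for suitable $c_0,M_0$.

For (b), let $X$ be uniform on the sphere of radius $\sqrt n$, and take $K=bX$, $\xi=X/b$ with $0<b\le\sqrt n$. Then $\langle\xi,K\rangle>0$. Put $\mu^2=\mathbb E(|X_1|-b)_+^2$. The cap bound $\mathbb P(|X_1|>y)\le2e^{-y^2/2}$ gives $\mu\le2e^{-b^2/4}$, and $\mu=0$ if $b^2=n$.

Since $\mathbb EXX^T=I$, Cauchy–Schwarz gives $|p-\mathbb EK\operatorname{sat}\langle\xi,p\rangle|\le\mu$ for $|p|\le1$. Changing $s$ of the $\sigma_i$ changes the mean correction in a unit direction $u$ by at most
$$\frac{2b^2s}N+\frac2N\sum_i(|\langle K_i,u\rangle|-b^2)_+ .$$
In the Euclidean norm, the left side of (4) is thus at most $2b^2s/N+(1+2b)\mu+O(n\Delta)$. Take $b^2=\min\{n,M_1\ell\}$ with a large absolute constant $M_1$. Each term is then at most $1/(12a)$ for suitable $c_0,M_0$. ∎

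### D. Proof of Theorem 2

A single attack can place the error anywhere in a certain convex body, and the filter must be almost exactly linear on the image of that body (Lemma 3). If the body holds a large Gaussian vector, such linearity needs large gains, which the attacker can also use (Lemma 4). Lemmas 5 and 6 find this Gaussian vector for an arbitrary design.

We use four published facts.

- **(G1)** Concentration [13]: if $f$ is $b$-Lipschitz, then $\mathbb P(f(G)>\mathbb Ef(G)+y)\le e^{-y^2/(2b^2)}$ for $y\ge0$.
- **(G2)** Sudakov's inequality [12], [13]: if $z_1,\dots,z_M$ have pairwise distances at least $r$, then $\mathbb E\max_j\langle z_j,G\rangle\gtrsim r\sqrt{\ln M}$.
- **(G3)** The Figiel–Tomczak-Jaegermann–Pisier theorem [13, Chs. 2–3]: every symmetric convex body $Z\subset\mathbb R^n$ admits a positive definite $T$ with $\mathbb E\|TG\|_Z\cdot\mathbb Eh_Z(T^{-1}G)\lesssim n\ln(n+1)$.
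- **(G4)** Hypercontractivity [14]: if $g,g'$ are jointly Gaussian standard variables with correlation $\rho$, and $\mathbb P(|g|>\lambda)=\kappa$, then $\mathbb P(|g|>\lambda,|g'|>\lambda)\le\kappa^{2/(1+|\rho|)}$.

Since $s/N\le1$, we may assume that $a$ exceeds any given absolute constant. Define
$$\delta=\frac s{2N},\qquad\Lambda=\frac1{(a-1)\delta}.$$
Then $s/N\lesssim1/(a\Lambda)$, so we need lower bounds on $\Lambda$.

Set the noises to zero. On every graph, the mean error obeys
$$\bar e(t)=a\bar e(t-1)-\frac1N\sum_iK_i\sigma_i(t).\tag{5}$$
The $K_i$ span $\mathbb R^n$, since an initial mean error orthogonal to all of them would diverge.

We choose coordinates by a variant of Lewis's method [15]. Because the $K_i$ span, the function $\frac1N\sum_i\sqrt{1+|SK_i|^2}-\frac1n\ln|\det S|$ attains its minimum over invertible $S$. Change coordinates so that $S=I$ is a minimizer, and put
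$$\nu_i=\frac{\sqrt{1+|K_i|^2}}N,\qquad\theta_i=\frac{K_i}{N\nu_i}.$$
The first-order condition and its trace give
$$\sum_i\nu_i\theta_i\theta_i^T=\frac In,\qquad|\theta_i|<1,\qquad\nu_i\ge\frac1N,\qquad\sum_i\nu_i\le2.\tag{6}$$

For $\phi\in\mathbb R^N$, write $\Theta\phi=\sum_i\nu_i\phi_i\theta_i=\frac1N\sum_i\phi_iK_i$. Define
$$\mathcal K=\{\Theta\phi:\|\phi\|_\infty\le1\},\qquad Z=\Big\{\Theta\phi:\sum_i\nu_i|\phi_i|\le1,\ \|\phi\|_\infty\le1/\delta\Big\}.$$
For a set $B$ of agents, let $\nu(B)=\sum_{i\in B}\nu_i$ and $h(u;B)=\sum_{i\in B}\nu_i|\langle\theta_i,u\rangle|$. Write $h(u)$ for the sum over all agents, which is the support function of $\mathcal K$. From (6),
$$\mathcal K\subset2Z,\qquad h(u)\le\sqrt{2/n}\,|u|,\qquad\|u/n\|_Z\le(\sqrt{2/n}+\delta)|u|.\tag{7}$$
The last bound uses $u/n=\Theta\phi$ with $\phi_i=\langle\theta_i,u\rangle$.

**Lemma 3.** We have $Z\subset\Lambda\mathcal K$. If consensus is exact, then also
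$$p-F(p)\in\mathcal K/(a-1)\qquad\text{for all }p\in a\delta Z.\tag{8}$$

*Proof.* A bounded solution of (5) satisfies $\bar e(t)=\sum_{k\ge1}a^{-k}\Theta\sigma(t+k)\in\mathcal K/(a-1)$. This is the usual description of the null controllable region [16].

Let $z\in\delta Z$. Since $\nu_i\ge1/N$, we have $z=\Theta\phi$ for some $\phi\in[-1,1]^N$ with $\|\phi\|_1\le s/2$. Among such representations with least $\ell_1$ norm, take one with the fewest indices satisfying $0<|\phi_i|<1$. There are at most $n$ of these. Otherwise we could move along a linear dependence among their gains, without increasing $\|\phi\|_1$, until one entry reached $0$ or $\pm1$. So $\phi$ has at most $s/2+n\le s$ nonzero entries.

Start from zero error and compromise these agents. At time $1$ the other agents have $\sigma_i=0$, so the attacker can set $\sigma=-\phi$ and obtain $\bar e(1)=z$. It then stops. Boundedness gives $z\in\mathcal K/(a-1)$, which is the first claim. With exact consensus $\bar e(2)=az-F(az)$, which gives (8). ∎

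Lemma 3 and (7) imply $\Lambda\ge1/2$ and $\delta\le2/(a-1)$. Testing $h_Z$ on sign patterns supported in $B$, and using Lemma 3, gives
$$h(u;B)\le\max\{\nu(B),\delta\}\,h_Z(u),\qquad h_Z(u)\le\Lambda h(u)\le\Lambda\sqrt{2/n}\,|u|.\tag{9}$$
In particular, the set $B_u=\{i:|\langle\theta_i,u\rangle|>h_Z(u)\}$ satisfies
$$\nu(B_u)<\delta,\qquad h(u;B_u)\le\delta h_Z(u)\le h(u)/(a-1).\tag{10}$$

**Lemma 4.** Let consensus be exact, and let $\Pi$ be an orthogonal projection of rank $k\ge n/512$. Then
$$\Lambda\gtrsim\min\Big\{\sqrt n,\ \frac{n\sqrt\ell}{\mathbb E\|\Pi G\|_Z}\Big\}.$$

*Proof.* Put $Y=\|\Pi G/n\|_Z$ and $D=\mathbb EY+2(\sqrt{2/n}+\delta)\sqrt{\ln a}$. By (7) and (G1), $\mathbb P(Y>D)\le a^{-2}$ and $\mathbb E(Y/D)^4\lesssim1$. Also $\mathbb Eh(G)^4\lesssim1$. For $\zeta\ge1$, let
$$p=\zeta^{-1/2}\frac{a\delta}{nD}\,\Pi G,\qquad\varphi(\zeta)=\mathbb E\langle G,F(p)\rangle,\qquad\tau=\frac{a\delta k}{nD}.$$

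On $\{Y\le D\}$, (8) gives $|\langle G,p-F(p)\rangle|\le h(G)/(a-1)$. Elsewhere this quantity is at most $(1+2Y/D)h(G)$, because $F(p)\in\mathcal K$ and $a\delta Z\subset2\mathcal K$. Since $\mathbb E\langle G,p\rangle=\tau\zeta^{-1/2}$, Hölder's inequality yields
$$|\varphi(\zeta)-\tau\zeta^{-1/2}|\lesssim1/a\qquad(\zeta\ge1).\tag{11}$$

For any vector $b\ne0$, Gaussian integration by parts gives
$$\mathbb E\big[\langle\theta_i,G\rangle\operatorname{sat}(\zeta^{-1/2}\langle b,G\rangle)\big]=\frac{\langle\theta_i,b\rangle}{|b|}\sqrt{\frac2\pi}\int_0^1e^{-\zeta r^2/(2|b|^2)}\,dr .$$
Summing over the agents shows that $\varphi(\zeta)=\int_0^\infty e^{-\zeta y}d\mu(y)$ for a signed measure $\mu$ of total variation at most $2$. On the other hand, $\zeta^{-1/2}=\int_0^\infty e^{-\zeta y}(\pi y)^{-1/2}dy$.

We compare these two transforms using a polynomial. Let $m=\lfloor\log_9a\rfloor$ and
$$P(x)=\sum_{j=m}^{2m}\binom{2m}jx^j(1-x)^{2m-j}=\sum_{j=m}^{2m}P_jx^j .$$
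As a binomial tail probability, $P$ lies in $[0,1]$ on $[0,1]$ and is at least $1/2$ on $[1/2,1]$. Moreover $\sum_j|P_j|\le9^m\le a$. Combining (11) at the points $\zeta=j/m$ with coefficients $P_j$ gives
$$\tau\sqrt{\frac{m\ln2}\pi}\le\tau\int_0^\infty\frac{P(e^{-y/m})}{\sqrt{\pi y}}\,dy\le\int_0^\infty P(e^{-y/m})\,d\mu(y)+O(1)\lesssim1 .$$
Since $m\asymp\ell$, $k\gtrsim n$ and $a\delta\ge1/\Lambda$, it follows that
$$1\lesssim\frac{\Lambda D}{\sqrt\ell}\lesssim\frac{\Lambda\,\mathbb EY}{\sqrt\ell}+\frac\Lambda{\sqrt n}+\frac1{a-1}.$$
The last term can be absorbed for large $a$. ∎

**Lemma 5.** If $\Lambda\le\sqrt n/32$, then $\Lambda\gtrsim\sqrt\ell$, and there is an orthogonal projection $\Pi$ of rank at least $n/512$ with $\mathbb E\|\Pi G\|_Z\lesssim n\ln(n+1)/\sqrt\ell$.

*Proof.* As $\Lambda\ge1/2$, we have $n\ge256$. Take $T$ from (G3), and let $\Pi$ project onto its top $k=\lfloor n/256\rfloor$ eigenvectors. If $\lambda$ is the $k$th largest eigenvalue, then $T^2\succeq\lambda^2\Pi$ and $T^{-2}\succeq\lambda^{-2}(I-\Pi)$. The expected norm of a centered Gaussian vector increases with its covariance, so
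$$\mathbb E\|\Pi G\|_Z\cdot\mathbb Eh_Z((I-\Pi)G)\lesssim n\ln(n+1).$$
The second factor is at most $2\Lambda$ by (9) and (6). Both claims follow once we show that it is $\gtrsim\sqrt\ell$.

By (6), the agents with $|\theta_i|\ge1/2$ have $\nu$-mass at least $1/2$. Those with $|\Pi\theta_i|>1/8$ have mass at most $64k/n\le1/4$. Hence
$$\mathcal I=\{i:|\theta_i|\ge1/2,\ |\Pi\theta_i|\le1/8\}$$
has mass at least $1/4$. Draw $M=\lceil a^{1/3}\rceil$ indices independently from $\mathcal I$, with probabilities proportional to $\nu_i$.

By (9), $|\langle\theta_i,\theta_j\rangle|\le1/8$ unless $i\in B_{\theta_j}$. By (10), this bound holds for all sampled pairs with probability at least $1-4M^2\delta\ge1/2$. In that event, the sampled vectors are $1/2$-separated and their images under $I-\Pi$ are $1/4$-separated. So (G2) gives
$$\mathbb E\max_{i\text{ sampled}}|\langle\theta_i,(I-\Pi)G\rangle|\gtrsim\sqrt\ell .$$
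For each fixed $u$, (10) bounds the expectation of $\max_{i\text{ sampled}}|\langle\theta_i,u\rangle|$ over the sample by $h_Z(u)+4Mh(u;B_u)\le2h_Z(u)$. Taking $u=(I-\Pi)G$ completes the proof. ∎

In high dimension the factor $\ln(n+1)$ can be removed. The superposition argument below is of the kind used for subspaces of $L_1$ since Rosenthal [17].

**Lemma 6.** If $n\ge\ell^6$ and $\Lambda\le\ell/2$, then $\mathbb E\|G\|_Z\lesssim n/\sqrt\ell$.

*Proof.* Call a random pair $(u,B)$ of a vector and an agent set *$q$-rare* if $\mathbb P(i\in B)\le q$ for every $i$. Take $M$ independent copies $(u_j,B_j)$ and independent random signs $\varepsilon_j$. Set $U=\sum_j\varepsilon_ju_j$ and $\bar B=\bigcup_jB_j$. Then $(U,\bar B)$ is $Mq$-rare, and
$$\mathbb Eh(U;\bar B)\ge\frac M2\,\mathbb Eh(u;B)\qquad\text{if }(M-1)q\le\tfrac12.\tag{12}$$
Indeed, $\mathbb E_\varepsilon|\langle\theta_i,U\rangle|\ge|\langle\theta_i,u_j\rangle|$ for each $j$. Independently of $(u_j,B_j)$, agent $i$ avoids all the other sets with probability at least $1/2$. Summing over the disjoint events that $i$ lies only in $B_j$ proves (12).

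*Step 1: large correlations carry little mass.* Write $\rho_{ij}=\langle\theta_i,\theta_j\rangle$. We claim that
$$\Xi:=n\sum_{i,j:\,|\rho_{ij}|>\ell^{-2}}\nu_i\nu_j|\rho_{ij}|\lesssim\frac{\ell^2}{a\sqrt\delta}\le\frac{\ell^3}{\sqrt a}.\tag{13}$$
Draw $J$ with probabilities proportional to $\nu$, and let $u=\theta_J$ and $B=\{i:|\rho_{iJ}|>\ell^{-2}\}$. By (6) and Chebyshev's inequality, this pair is $q$-rare with $q=\ell^4/n$. Also $\Xi\le2n\,\mathbb Eh(u;B)$.

Suppose first that $q\ge\delta$. Since $\Lambda\sqrt{2/n}\le\ell^{-2}$, we have $B\subset B_u$. Then (7) and (10) give $\Xi\lesssim\sqrt n/a\le\ell^2/(a\sqrt\delta)$.

If $q<\delta$, take $M=\lceil\delta/q\rceil$. Then $\mathbb E\nu(\bar B)\le4\delta$ and $\mathbb E_\varepsilon h(U)\le\sqrt{2M/n}$. Since $\bar B$ does not depend on the signs, (9) and (12) give
$$\frac M2\,\mathbb Eh(u;B)\le5\Lambda\delta\sqrt{2M/n}.$$
Thus $\Xi\lesssim\sqrt{n/M}/a\le\ell^2/(a\sqrt\delta)$. The last inequality in (13) follows from $1/\delta\le a\ell$.

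*Step 2: very rare sets carry little mass.* Let $\omega(q)$ be the supremum of $\mathbb Eh(u;B)$ over $q$-rare pairs with $\mathbb Eh(u)^2\le1$. We claim that
$$\omega(q)\le(4aq)^{1/3}.\tag{14}$$
Take $M=\lceil a\rceil$. Outside $B_{u_j}$, the numbers $|\langle\theta_i,u_j\rangle|$ are at most $\Lambda h(u_j)$. On $B_{u_j}$, their weighted sum is at most $h(u_j)/(a-1)$. Splitting accordingly, orthogonality of the signs and Minkowski's inequality give
$$(\mathbb Eh(U)^2)^{1/2}\le2\Lambda\sqrt M+\frac M{a-1}\le\tfrac12M^{2/3}$$
for large $a$. By (12), $\omega(q)\le M^{-1/3}\omega(Mq)$ whenever $Mq\le1/2$. For larger $q$, we have $\omega(q)\le1\le(2Mq)^{1/3}$. Iterating proves (14).

*Step 3: a representation of $G/n$ with small weighted $\ell_1$ norm.* Choose $\lambda\asymp\sqrt\ell$ with $\mathbb P(|g|>\lambda)=\kappa:=a^{-1/8}$, and put
$$f(y)=\kappa^{-1}\operatorname{sign}(y)(|y|-\lambda)_+ .$$
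Then $\mathbb Ef'(g)=1$. Also $\mathbb E|f(g)|\le1/\lambda$, because $\mathbb P(|g|>\lambda+y)\le\kappa e^{-\lambda y}$. With $g$ independent of $G$, define
$$\phi_i=\mathbb E_g\,f\Big(\langle\theta_i,G\rangle+\sqrt{1-|\theta_i|^2}\,g\Big),\qquad r=G-n\Theta\phi,\qquad\psi_i=\phi_i+\langle\theta_i,r\rangle .$$
By (6), $G/n=\Theta\psi$.

Let $Q(\rho)=\mathbb Ef(g)f(g')$, where $g,g'$ have correlation $\rho$. Then $Q(0)=0$, and Gaussian integration by parts with (G4) gives
$$Q'(\rho)=\mathbb Ef'(g)f'(g')\le\kappa^{-2|\rho|}=a^{|\rho|/4}.$$
For all $i,j$, including $i=j$, we have $\mathbb E\phi_i\phi_j=Q(\rho_{ij})$ and $\mathbb E[\langle\theta_i,G\rangle\phi_j]=\rho_{ij}$. By (6), $r=n\sum_i\nu_i(\langle\theta_i,G\rangle-\phi_i)\theta_i$ and $n\sum_{i,j}\nu_i\nu_j\rho_{ij}^2=1$. Hence
$$\begin{aligned}\frac{\mathbb E|r|^2}n&=n\sum_{i,j}\nu_i\nu_j\rho_{ij}\big(Q(\rho_{ij})-\rho_{ij}\big)\le n\sum_{i,j}\nu_i\nu_j\rho_{ij}^2\big(a^{|\rho_{ij}|/4}-1\big)\\&\le\big(a^{1/(4\ell^2)}-1\big)+a^{1/4}\,\Xi\lesssim\frac1\ell ,\end{aligned}$$
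where the last step uses (13). With (7), this gives
$$\mathbb E\sum_i\nu_i|\psi_i|\le2/\lambda+\mathbb Eh(r)\lesssim\ell^{-1/2}.\tag{15}$$

*Step 4: removal of the large coefficients.* Each $\phi_i$ is an odd $a^{1/8}$-Lipschitz function of $\langle\theta_i,G\rangle$. By (6) and Cauchy–Schwarz, $n\Theta\phi$ is $a^{1/8}$-Lipschitz in $G$. So $\psi_i$ is odd and $3a^{1/8}$-Lipschitz, and (G1) gives
$$\mathbb P(|\psi_i|>y)\le2e^{-y^2/(18a^{1/4})}.$$

Write $\psi=\psi'+\psi''$, where $\psi'$ is $\psi$ clipped to $[-\sqrt a,\sqrt a]$. By the definition of $Z$ and (15),
$$\mathbb E\|\Theta\psi'\|_Z\le\mathbb E\sum_i\nu_i|\psi_i|+\delta\sqrt a\lesssim\ell^{-1/2}.$$
Choose $u=u(G)$ measurably with $h(u)\le1$ and $\langle u,\Theta\psi''\rangle=\|\Theta\psi''\|_{\mathcal K}$. By (7) and (14),
$$\mathbb E\|\Theta\psi''\|_Z\le2\int_{\sqrt a}^\infty\mathbb Eh\big(u;\{i:|\psi_i|>y\}\big)\,dy\le4a^{1/3}\int_{\sqrt a}^\infty e^{-y^2/(54a^{1/4})}dy\lesssim\frac1a .$$
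Adding the two estimates proves the lemma. ∎

We can now prove the three parts of Theorem 2.

*Part (a).* Either $\Lambda>\sqrt n/32$, or Lemma 5 gives $\Lambda\gtrsim\sqrt\ell$. That lemma does not use exact consensus.

*Part (b).* Either $\Lambda>\sqrt n/32$, or Lemmas 4 and 5 give $\Lambda\gtrsim\min\{\sqrt n,\ell/\ln(n+1)\}$. If $n\ge\ell^6$, then either $\Lambda>\ell/2$, or Lemmas 4 and 6 with $\Pi=I$ give $\Lambda\gtrsim\ell$.

*Part (c).* We may assume $\Lambda\le n$. Let $\mathcal D=a\delta Z$ and $\eta=2\Lambda/a$. Since $a\ge100^n$, we have $12\cdot4^n\eta\le1$ and $5^n\delta\le1$. By (7) and (8), $p-F(p)\in\eta\mathcal D$ for $p\in\mathcal D$.

Put $m_i=\nu_i\langle\theta_i,\xi_i\rangle$, which is nonnegative by hypothesis. With $Y$ uniform on $\mathcal D$, let $q_i(\lambda)=\mathbb P(|\langle\xi_i,\lambda Y\rangle|<1)$. The mean of $\operatorname{div}F$ over $\lambda\mathcal D$ equals $\sum_im_iq_i(\lambda)$. The integral of $h_{\mathcal D}$ of the outer normal over the boundary of $\lambda\mathcal D$ equals $(n/\lambda)\operatorname{vol}(\lambda\mathcal D)$. The divergence theorem therefore gives
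$$\Big|\sum_im_iq_i(\lambda)-n\Big|\le\frac{n\eta}\lambda\qquad(0<\lambda\le1).\tag{16}$$

Suppose that $h_{\mathcal D}(\xi_i)\ge2$, and choose $y_0\in\mathcal D$ with $\langle\xi_i,y_0\rangle=2$. The map $y\mapsto(3y_0+y)/4$ sends $\mathcal D\cap\{|\langle\xi_i,y\rangle|<1\}$ into $\mathcal D\cap\{1<\langle\xi_i,y\rangle<2\}$. Hence $q_i(1)\le4^n(q_i(1/2)-q_i(1))$.

All the terms $m_i(q_i(1/2)-q_i(1))$ are nonnegative, and by (16) their sum is at most $3n\eta$. So the agents with $h_{\mathcal D}(\xi_i)\ge2$ contribute at most $n/4$ to $\sum_im_iq_i(1)$, which is at least $3n/4$. It follows that
$$\frac n2\le\sum_{i:\,h_{\mathcal D}(\xi_i)<2}m_i\le\frac2{a\delta}\sum_i\nu_i\|\theta_i\|_Z .$$

Finally, the unit ball of the norm $h_Z$ has a $1/2$-net $\mathcal U$ with at most $5^n$ points, and $\|\theta_i\|_Z\le2\max_{u\in\mathcal U}|\langle\theta_i,u\rangle|$. By (6) and (10), $\sum_i\nu_i\|\theta_i\|_Z\le2(2+5^n\delta)\le6$. Thus $\Lambda\ge1/(a\delta)\ge n/24$. ∎

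## V. Conclusions

With designed sensors and gains, and with enough agents and consensus steps, the saturated recursion of [1] tracks any growth rate $a$ while a fraction of order $1/(a\min\{\sqrt n,1+\ln a\})$ of the agents is compromised. For $A=aI_n$, exact consensus and $s\ge2n$, this order is optimal outside the intermediate range of dimensions in Corollary 1.

In that range we have not removed the factor $\ln(e\ell)$. For inexact consensus we have proved only the bound in Theorem 2(a), which is tight in order when $n\le\ell$. Filters with time-varying gains, or with attack detectors such as the one in [2], lie outside the class considered here.
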